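# How straight can a grand tour be? Covering times and design curves of small curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grand tour is a moving sequence of projections that is used to look for clusters. It should approach all projections quickly, distribute its time uniformly, and be nearly straight. This paper examines how far these demands conflict. For $k$-dimensional projections of $p$-dimensional data ($p\ge3$, $k\le p/2$), the length of the shortest $\varepsilon$-dense tour of curvature at most $\kappa$ is determined for all small $\varepsilon$ and all $\kappa>0$, up to factors depending only on $p$. Straightness costs only a constant factor if and only if $\kappa$ is at least of order $\varepsilon^{2k-1}$. For fixed $\kappa>0$, exact uniformity can be obtained as well. Every closed connected Riemannian manifold of dimension $d\ge2$ carries smooth closed curves of curvature at most $\kappa$ and length $O(t^{d-1})$ that average all Laplace eigenfunctions with eigenvalue at most $t^2$ exactly. The implied constant depends on the manifold and on $\kappa$. This gives $t$-design curves of optimal order on all spheres and Grassmannians of dimension at least two.

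Key words: Visual clustering, Grassmannian, geodesic curvature, covering radius, $t$-design curves

## 1 Introduction

Inspecting all projections of a high-dimensional dataset takes a long time. The grand tour (Asimov, 1985) organizes the inspection as a film, that is, as a curve in the space of projections. Hennig and Christlieb (2002) use it to find the candidates from which their cluster validation starts. In their Section 2 they recall five demands on the curve: density, fast approach to every projection, asymptotic uniformity, continuity, and straightness. They remark that the last demand works against the second. To our knowledge, the size of this conflict has not been determined.

The usual tours either compose plane rotations with constant frequencies or join random planes by geodesics (Asimov, 1985; Buja et al., 2005). Well-spread finite sets of planes were computed for this purpose by Conway, Hardin and Sloane (1996).

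A strong form of uniformity is that averages along the curve are exact for all polynomials of degree at most $t$. Such *$t$-design curves* were introduced by Ehler and Gröchenig (2023). They showed that on the sphere $S^d$ the length must be at least of order $t^{d-1}$, attained this order on $S^2$, and left higher dimensions open. The optimal order has since been reached on $S^3$ and on tori (Lindblad, 2024), and on $SO(3)$ and the Grassmannian of planes in $\mathbb R^4$ (Ehler, Karner and López-Gómez, 2026). Further cases are known if weights along the curve or approximate averages are allowed (Ehler et al., 2021; Lindblad, 2025). We know of no exact unweighted construction of optimal order for $S^d$ with $d\ge4$, or for tours through more than four variables. The analogous problem for point sets was solved by Bondarenko, Radchenko and Viazovska (2013) on spheres and by Gariboldi and Gigante (2021) on manifolds.

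The present paper treats the demands together, in all dimensions. It has three results:

(1) The shortest length of an $\varepsilon$-dense tour of curvature at most $\kappa$ is found up to constant factors, for small $\varepsilon$ and all $\kappa>0$. Explicit tours attain it. See Section 2.

(2) Design curves of length $O(t^{d-1})$ exist on every closed connected Riemannian manifold of dimension $d\ge2$, under any fixed positive bound on the curvature. See Section 3.

(3) Under any such bound, a single infinite tour is asymptotically uniform and has a covering radius of optimal order at all large times. See Section 3.3.

Section 4 relates the results to visual clustering.

## 2 The price of straightness

### 2.1 *Definition*

Let $\mathrm{Gr}(k,p)$ be the set of $k$-dimensional subspaces of $\mathbb R^p$, identified with their orthogonal projection matrices $P$. It carries the Riemannian metric induced by $|X|^2=\frac12\operatorname{tr}X'X$, and its dimension is $d=k(p-k)$. We assume $p\ge3$ and $1\le k\le p/2$. Larger $k$ are covered by taking orthogonal complements.

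**Definition 1** *A tour is a $C^2$ curve $\gamma$ of unit speed. Its curvature is $|\nabla_{\dot\gamma}\dot\gamma|$. It is $\varepsilon$-dense if every point has distance at most $\varepsilon$ from it. Let $L(\varepsilon,\kappa)$ be the infimum of the lengths of $\varepsilon$-dense tours in $\mathrm{Gr}(k,p)$ whose curvature is everywhere at most $\kappa$.*

Put $\beta=p-2$, with two exceptions: $\beta=1$ for $(k,p)=(2,4)$, and $\beta=3$ for $(k,p)=(3,6)$.

**Theorem 2** *For all $0<\varepsilon\le\varepsilon_0$ and all $\kappa>0$,*

$$L(\varepsilon,\kappa)\asymp\varepsilon^{1-d}+\kappa^{-1/2}\varepsilon^{k+1/2-d}+\kappa^{-1}\varepsilon^{1-\beta},\tag{1}$$

*where $\varepsilon_0>0$ and the implied constants depend only on $p$. In particular, $L(\varepsilon,\kappa)=O(\varepsilon^{1-d})$ if and only if $\kappa/\varepsilon^{2k-1}$ is bounded away from zero.*

All proofs are in the appendix.

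### 2.2 *Computation*

The bound is attained by a version of Asimov's torus method with a particular order of rotations and particular frequencies. Call a smooth map $F$ from a torus with angles $\theta_1,\dots,\theta_d$ onto $\mathrm{Gr}(k,p)$ *adapted*, with integer indices $d>z_1>\dots>z_k=k$, if $|\partial_1F|$ is a positive constant and

$$\nabla_i\partial_jF=0\qquad\text{for } i\le k,\ j\le z_i.\tag{2}$$

Adapted maps with $z_1=d-\beta$ are built recursively. Let $\tilde F$ be adapted for $\mathrm{Gr}(k-1,p-2)$, placed in $\{e_1,e_2\}^\perp$. For $k=1$ let $\tilde F$ be the zero subspace. Put

$$F(\theta_1,\tilde\theta,\alpha)=U(\alpha)\Big(\operatorname{span}(\cos\theta_1\,e_1+\sin\theta_1\,e_2)\oplus\tilde F(\tilde\theta)\Big).\tag{3}$$

Here $U(\alpha)=R_{p-1,p}(\alpha_{p-2})\cdots R_{2,3}(\alpha_1)$, and $R_{i,j}$ rotates the $(i,j)$ coordinate plane.

The two exceptions use classical coverings, which are local isometries up to scale (Helgason, 1978, Ch. X).

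- $S^2\times S^2$ covers $\mathrm{Gr}(2,4)$. Take $F=(x(\theta_1,\theta_4),x(\theta_2,\theta_3))$ with $x(a,b)=(\cos a,\sin a\cos b,\sin a\sin b)$. The indices are $(3,2)$.
- The space $SU(4)/SO(4)$ of symmetric matrices in $SU(4)$ covers $\mathrm{Gr}(3,6)$. Take $F=O\operatorname{diag}(e^{i\phi})O'$ with
$$\phi=\theta_1(3,-1,-1,-1)+\theta_2(0,2,-1,-1)+\theta_3(0,0,1,-1).$$
Here $O=O_4(\theta_7,\theta_8,\theta_9)\,O_3(\theta_5,\theta_6)\,O_2(\theta_4)$ is the Euler angle parametrization of $SO(4)$ in which $O_j$ acts on the last $j$ coordinates. The indices are $(6,4,3)$.

The tour is $s\mapsto F(\omega_1s,\dots,\omega_ds)$, $0\le s\le4\pi/\omega_d$, run at unit speed, where $\omega_1=1$ and

$$\omega_j=\begin{cases}\min\big(\varepsilon^{j-1},\ \sqrt\kappa\,\varepsilon^{j-k-1/2}\big),&2\le j\le z_1,\\[2pt] \min\big(\varepsilon^{j-1},\ \sqrt\kappa\,\varepsilon^{j-k-1/2},\ \kappa\,\varepsilon^{j-z_1-1}\big),&j>z_1.\end{cases}\tag{4}$$

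### 2.3 *Discussion*

The exponent $2k-1$ can be understood as follows. A geodesic stays in a $k$-dimensional torus, which it can sweep at resolution $\varepsilon$ in time $s=\varepsilon^{1-k}$. By then an efficient tour must have moved sideways by $\varepsilon$. Curvature $\kappa$ produces a displacement of order at most $\kappa s^2$.

For scatterplots ($k=2$) and $p\ge5$, formula (1) reads

$$L(\varepsilon,\kappa)\asymp\begin{cases}\varepsilon^{5-2p},&\kappa\ge\varepsilon^3,\\ \kappa^{-1/2}\varepsilon^{13/2-2p},&\varepsilon^{2p-7}\le\kappa\le\varepsilon^3,\\ \kappa^{-1}\varepsilon^{3-p},&\kappa\le\varepsilon^{2p-7}.\end{cases}$$

The conflict between speed and straightness is therefore real, but it affects the order of the length only below curvature $\varepsilon^3$. The tours of Section 2.2 are not uniformly distributed in general. Uniformity needs another construction.

## 3 Exactly uniform tours

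### 3.1 *Definition*

Let $(M,g)$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with normalized volume $\mu$. Let $\Pi_t$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $t^2$.

**Definition 3** *A closed curve $\gamma$ of length $L>0$ is a $t$-design curve if*

$$\frac1L\int_\gamma f\,ds=\int_Mf\,d\mu\qquad\text{for all } f\in\Pi_t.$$

On a sphere or a Grassmannian, the polynomials of degree at most $j$ in the coordinates, or in the entries of $P$, lie in $\Pi_{Cj}$. Indeed, they form a rotation invariant space on which each infinitesimal rotation has norm $O(j)$, and $\Delta$ is a sum of squares of such operators. The next theorem thus applies to the polynomial definition as well.

**Theorem 4** *For every $\kappa>0$ there is $C=C(M,\kappa)$ with the following property. For every $t\ge1$ there is a smooth closed $t$-design curve in $M$ that has curvature at most $\kappa$, has length at most $Ct^{d-1}$, and is $C/t$-dense. It has finitely many self-intersections, and none if $d\ge3$.*

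### 3.2 *Construction*

The manifold is filled with a long, nearly geodesic tube, and the tube is filled with closed threads at distances of order $1/t$.

The main difficulty arises at the edge of the tube. The density has to fall to zero there, but all threads carry the same weight. The threads therefore become sparse and cause an error that is visible to $\Pi_t$. Removing it by oscillations at scale $1/t$ would produce curvature of order $t$.

Instead, copies of the tube are bent so that their interior runs parallel to each piece of the edge. Their threads are shifted sideways, slowly along their length, until the main part of the error cancels. The remainder is small enough to be removed with little curvature. This last step adapts the topological argument of Bondarenko, Radchenko and Viazovska (2013).

### 3.3 *Discussion*

On spheres and Grassmannians the order $t^{d-1}$ cannot be improved. By Jackson's theorem, $\operatorname{dist}(\cdot,\gamma)$ is uniformly within $C/t$ of a polynomial in $\Pi_t$. For a design curve its mean is therefore $O(1/t)$. Half of the volume then lies within $O(1/t)$ of $\gamma$, which requires length of order at least $t^{d-1}$.

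The curves for different $t$ can be combined, so that the resolution need not be chosen in advance.

**Corollary 5** *For every $\kappa>0$ there is a smooth tour $\gamma:[0,\infty)\to M$ of curvature at most $\kappa$ such that the normalized arc length measure of $\gamma|_{[0,L]}$ converges weakly to $\mu$, and $\gamma|_{[0,L]}$ is $CL^{-1/(d-1)}$-dense for every $L\ge1$, where $C=C(M,\kappa)$.*

By a volume comparison, no curve has a covering radius of smaller order. All five demands can thus be met at once, if speed is understood up to a constant factor and straightness as an arbitrarily small fixed bound on the curvature.

## 4 Tours for visual clustering

Suppose that two subsets of a dataset of diameter $R$ are separated by a gap $\delta$ in some projection. The operator norm of the difference of two projections is at most their distance in $\mathrm{Gr}(k,p)$. Every $\delta/(2R)$-dense tour therefore shows the subsets with a gap of at least $\delta/2$.

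Hennig and Christlieb (2002) toured six of their sixteen variables. For six variables, (1) becomes

$$\varepsilon^{-7}+\kappa^{-1/2}\varepsilon^{-11/2}+\kappa^{-1}\varepsilon^{-3}.$$

For sixteen, the first term is $\varepsilon^{-27}$. No choice of tour can replace their reduction of the dimension.

Theorem 4 concerns how representative the film is. Take a projection index that is polynomial in $P$, for example the average of $(x_i'Px_i)^2$ over sphered data. Along a $t$-design curve, its moments up to an order proportional to $t$ equal its moments over all projections. This holds for every dataset simultaneously.

## 5 Conclusion

The trade-off between covering time and curvature has been determined, up to constants depending on $p$, on all real Grassmannians of dimension at least two. Exact uniformity is compatible with the optimal order of length and any fixed positive curvature bound.

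Theorem 4 is an existence result, and its constant is not explicit. We have not determined the shortest design curves when $\kappa$ tends to zero with $t$.

## Appendix

**PROOF.** (Theorem 2) Constants depend only on $p$, and $\mu$ is the uniform distribution. Let $P(s)$ be an $\varepsilon$-dense tour of length $L$ and curvature at most $\kappa$. The lower bound rests on

$$1\le C(1+L/\varepsilon)\,\varepsilon^d,\tag{5}$$

$$1\le C\big(1+L\sqrt{\kappa/\varepsilon}\big)\,\varepsilon^{d-k},\tag{6}$$

$$1\le C(1+L\kappa/\varepsilon)\,\varepsilon^\beta.\tag{7}$$

Since $d-k\ge1$ and $\beta\ge1$, these give the three terms of (1) for small $\varepsilon$. Inequality (5) follows by cutting the tour into arcs of length $\varepsilon$.

For the other two, put $\Omega=[\dot P,P]$. In a basis adapted to $P$,

$$\dot P=\begin{pmatrix}0&B'\\B&0\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&-B'\\B&0\end{pmatrix}.$$

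Hence $|\Omega|=1$ and $\dot P=[\Omega,P]$. Moreover $\dot\Omega=[\ddot P,P]$ has the norm of the tangential part of $\ddot P$, so $|\dot\Omega|\le\kappa$.

**Proof of (6)** Write $\Omega_0=\Omega(0)$. The derivative of $e^{-s\Omega_0}P(s)e^{s\Omega_0}$ has norm $|[\Omega(s)-\Omega_0,P(s)]|\le\kappa s$. Therefore

$$|P(s)-e^{s\Omega_0}P(0)e^{-s\Omega_0}|\le\kappa s^2/2.$$

By the singular value decomposition of $B$, the curve $e^{s\Omega_0}P(0)e^{-s\Omega_0}$ lies in an orthogonal image of the torus of subspaces $\operatorname{span}\{\cos\phi_i\,e_i+\sin\phi_i\,e_{k+i}:i\le k\}$. The $\varepsilon$-neighborhood of any arc of length $\sqrt{\varepsilon/\kappa}$ thus has measure at most $C\varepsilon^{d-k}$. Summing over arcs gives (6).

**Proof of (7)** Let $\mathcal A(P,\Omega)=P\Omega P+(I-P)\Omega(I-P)$, which vanishes along the tour. Consider any zero of $\mathcal A$ with $\Omega$ skew and $|\Omega|=1$. Then $\Omega$ has the block form above. The derivative of $\mathcal A$ with respect to $P$, in the tangent direction with lower block $X$, is

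$$\operatorname{diag}(X'B-B'X,\ XB'-BX').$$

Choose bases in which $B$ is diagonal with nonzero entries $b_1,\dots,b_j$. The derivative then determines the following independent linear forms:

- $X_{il}$ for $i\le j<l\le k$,
- $X_{li}$ for $i\le j<l\le p-k$,
- $b_lX_{li}-b_iX_{il}$ for $i<l\le j$.

Its rank is therefore at least $r_j=j(2p-3j-1)/2$. This expression is concave in $j$, with $r_1=p-2$ and $r_k-r_1=(k-1)(2p-3k-4)/2$. The last number is negative only for $(2,4)$ and $(3,6)$. In all cases $\min_{1\le j\le k}r_j=\beta$.

Near each zero, $\beta$ components of $\mathcal A(\cdot,\Omega)$ are thus part of a coordinate system, also for nearby $\Omega$. By compactness,

$$\mu\{P:|\mathcal A(P,\Omega)|\le\eta\}\le C\eta^\beta$$

uniformly in unit skew $\Omega$. On an arc of length $\varepsilon/\kappa$, $\Omega$ stays within $\varepsilon$ of its initial value $\Omega_0$. The $\varepsilon$-neighborhood of the arc lies in $\{|\mathcal A(\cdot,\Omega_0)|\le C\varepsilon\}$, and (7) follows.

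**Proof of the upper bound** We first check that (3) is adapted. Every $k$-dimensional subspace contains a $(k-1)$-dimensional subspace $E\perp e_1$. A complementary unit vector can be written as $\cos\theta_1\,e_1+\sin\theta_1\,u$ with a unit vector $u\perp e_1,E$. Since $U(\alpha)$ fixes $e_1$ and $U(\alpha)e_2$ runs through the unit sphere of $e_1^\perp$, the map is onto.

For fixed $\alpha$, its values lie in a totally geodesic Riemannian product $\mathrm{Gr}(1,2)\times\mathrm{Gr}(k-1,p-2)$. This gives (2) with $z_1=d-(p-2)$ and $z_{i+1}=1+\tilde z_i$. If $p=2k$, the recursion stops at one of the exceptional cases.

The exceptional maps are onto, in the second case because a symmetric unitary matrix is diagonalized by a real rotation. In both cases, fixing the angles beyond $z_i$ leaves a totally geodesic local product, with $\theta_1,\dots,\theta_i$ as linear coordinates on a flat factor. So (2) holds again.

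Now use the frequencies (4), which satisfy $\omega_{j+1}\le\varepsilon\omega_j$. Given a point of the torus, increase $s$ from $0$ until $\theta_d$ is correct, then until $\theta_{d-1}$ is correct, and so on. For $\varepsilon\le1/2$ this takes time at most $4\pi/\omega_d$, and each angle is disturbed afterwards by at most $4\pi\varepsilon$. The curve is therefore $C\varepsilon$-dense.

Its speed is $|\partial_1F|+O(\varepsilon)$, and its covariant acceleration is $\sum_{i,j}\omega_i\omega_j\nabla_i\partial_jF$. Consider a nonzero term with $i\le j$.

- If $i=1$, then $j>z_1$, so $\omega_i\omega_j\le\kappa$.
- If $i\ge2$, then either $i>k$ or $j>z_i\ge2k-i$. In both cases $i+j\ge2k+1$, so $\omega_i\omega_j\le\kappa\varepsilon^{i+j-2k-1}\le\kappa$.

The curvature is thus at most $C\kappa$. The length is at most $C/\omega_d$, which has the order in (1). Replacing $(\varepsilon,\kappa)$ by $(\varepsilon/C,\kappa/C)$ proves (1). The last assertion of the theorem follows because $d-\beta=z_1\ge2k-1$. ∎

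**PROOF.** (Theorem 4) Let $\Pi_t^0$ consist of the elements of $\Pi_t$ with mean zero, with norm $\|f\|=\int|\nabla f|\,d\mu$. The Poincaré inequality gives $\int|f|\,d\mu\le C_M\|f\|$. We may assume $\kappa\le1/(20C_M)$. For a function or tensor $\varphi$ on $M$ or on its unit tangent bundle, $\varphi^*(x)$ denotes the supremum of $|\varphi|$ over base points within $1/t$ of $x$.

Put $n=d-1$, $\mathbb T=\mathbb R/\mathbb Z$ and $Q=\mathbb T^n\times[-3,3]$, with points $\xi=(\theta,y)$. A *sheet* is a smooth map $\Psi:Q\to M$ whose differential is everywhere invertible. Its curvature is the largest curvature of the images of the $\theta_1$-lines.

Fix a smooth $w:\mathbb R\to[0,1]$ with $w=1$ on $[-1,1]$, $w=0$ outside $[-2,2]$, and $\int w=3$. For a quadratic form $q$ on $T_xM$ with $g/2\le q\le2g$, define

$$\rho_\Psi(x,q)=\sum_{\Psi(\xi)=x}\frac{w(y)\sqrt{q(\partial_1\Psi(\xi))}}{J_\Psi(\xi)},$$

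where $J_\Psi$ is the absolute Jacobian with respect to $\mu$. This smooth function is the density of the weighted $q$-length of the lines. Let $\rho_0(x,q)$ be the mean of $\sqrt{q(v)}$ over unit vectors $v\in T_xM$.

Four lemmas are needed. They are proved after the main argument.

**Lemma 6** *Let $\Psi$ be a local diffeomorphism from an open subset of $\mathbb T^n\times\mathbb R$ or $\mathbb R^d$ into $M$, with $|d\Psi|\le B$ and $B\ge1$. Let $a$ be smooth with compact support in this subset. For $f\in\Pi_t^0$, frequencies $|\omega|\ge2Bt$, and every $l$,*

$$\Big|\int a\,(f\circ\Psi)\,e^{-i\omega\cdot\xi}\,d\xi\Big|\le C_l\,|\omega|^{-l}\,\|f\|.$$

*The constant is uniform when the support, $(d\Psi)^{-1}$, and the $C^j$ norms of $a$ and $\Psi$ for each $j$ stay bounded. Moreover,*

$$\int\big(f^*+(\nabla f)^*+t^{-1}(\nabla^2f)^*\big)\,d\mu\le C\|f\|,\tag{8}$$

*also with radius $2/t$ in place of $1/t$. In particular $\|f\|_{C^1}\le Ct^d\|f\|$.*

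**Lemma 7** *For every $\kappa'>0$ there is a sheet $\Phi$ of curvature less than $\kappa'$ with the following properties.*

*(i) A constant multiple of $\rho_\Phi$ lies in a prescribed $C^4$-neighborhood of $\rho_0$.*

*(ii) For every interior point $\xi$ of $Q$ there are a point $\xi'$ and a sheet $\Phi'$ of curvature less than $\kappa'$ with $\Phi'(\xi'+\cdot)=\Phi(\xi+\cdot)$ near $0$. It agrees with $\Phi$ outside a compact neighborhood of $\xi'$ that lies in $\{|y|<1/2\}$ and omits an interval of values of $\theta_1$.*

**Lemma 8** *If a smooth function $\rho$ is close enough to $\rho_0$ in $C^4$, there are a smooth diffeomorphism $\psi$ of $M$ and a constant $c$ with*

$$\rho(x,\psi^*g)=c\,|\det d\psi(x)|.$$

*As $\rho\to\rho_0$ in $C^4$, $c\to1$ and $\psi\to\mathrm{id}$ in $C^2$. If $\rho$ stays bounded in $C^\infty$, so does $\psi$.*

**Lemma 9** *Let $W(\theta,y)$ be smooth in $\theta$, vanish for $y$ outside a compact interval $I$, and satisfy $|\partial_\theta^\alpha W|\le C_\alpha/N$ for all $\alpha$. If $T/N$ is small enough in terms of $d$ and $C_0$, there is a function $v(\theta,y)$, zero whenever $W(\theta,\cdot)=0$, such that*

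$$|\partial_\theta^\alpha v|\le C_\alpha'N^{-1}\big(1+T\operatorname{dist}(y,I)\big)^{-d-2}$$

*and*

$$\frac1N\sum_{z\in\mathbb Z/N}\int_z^{z+v(\theta,z)}h(y)\,dy=\int W(\theta,y)h(y)\,dy$$

*for all Schwartz functions $h$ with spectrum in $[-T,T]$. Here $\mathbb Z/N=\{j/N:j\in\mathbb Z\}$. The $C'_\alpha$ depend only on $d$ and the bounds for $W$.*

Put $N=\lceil At\rceil$, where $A$ is a large constant chosen in Step 4. It suffices to treat $t\ge t_0(A)$, since a design curve for $t_0$ serves for smaller $t$. In Steps 1–4 and in the proofs of (12) and (13), constants $C$ do not depend on $A$ or $t$.

**Step 1: sheets.** Take $\Phi$ from Lemma 7 with $\kappa'=\kappa/4$ and a small neighborhood of $\rho_0$. Cover $\mathbb T^n\times[-5/2,5/2]$ by finitely many small open boxes $U_b$, with sheets $\Phi_b$ from (ii) and offsets $\xi_b$ such that

$$\Phi_b(\xi+\xi_b)=\Phi(\xi)\quad\text{near }\overline U_b.\tag{9}$$

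The boxes are so small that $\overline U_b$ is interior to $Q$ and $\overline U_b+\xi_b$ is interior to the neighborhood in (ii). Choose $\chi_b\in C_c^\infty(U_b)$ with $\sum_b\chi_b=1$ on $\mathbb T^n\times[-5/2,5/2]$.

Form a family of $m$ sheets, consisting of three copies of each $\Phi_b$ and many copies of $\Phi$. With enough copies of $\Phi$, a multiple of $\sum_\Psi\rho_\Psi$ is still close to $\rho_0$. These choices do not depend on $N$.

Let $D=\sum_{i=1}^nN^{1-i}\partial_{\theta_i}$, and let $H\subset\mathbb T^n$ be its orbit through $0$. Such torus curves also occur in Lindblad (2024). The set $H$ is a closed subgroup, has period $N^{n-1}$, and is $C/N$-dense. A character $j\in\mathbb Z^n$ is trivial on $H$ only if $\sum_ij_iN^{1-i}=0$. For $j\ne0$ this forces $|j|\ge N$, because the last nonzero coordinate must be divisible by $N$. Put $\Gamma=H\times(\mathbb Z/N)$.

Change the offsets by $O(1/N)$ so that the first two copies of $\Phi_b$ satisfy (9) with an offset $\xi_b=(\theta_b,y_b)\in\Gamma$, and the third with $\xi_b+(0,1/N)$. This is done by precomposing with a translation of size $O(1/N)$, cut off inside the neighborhood in (ii).

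Now define $\rho_\Psi$ with $D$ in place of $\partial_1$, apply Lemma 8 to the normalized sum, and compose all sheets with $\psi$. We keep their names. Relation (9) persists, and

$$\sum_\Psi\Psi_*\big(w\,|D\Psi|\,d\xi\big)=c_N\,\mu,\qquad c_N\asymp1.\tag{10}$$

The sheets are bounded in $C^\infty$ and have bounded inverse differentials, uniformly in $N$. Fix $B\ge1$ with $|d\Psi|\le B$.

Let $\nu_\infty$ be the probability measure on the unit tangent bundle obtained from (10) by recording the directions $X=D\Psi/|D\Psi|$. The derivative of $\rho$ in $q$ at $g$ is half the second moment tensor of the directions. For $\rho_0$ that tensor is $I/d$. If the neighborhood in Lemma 7 is small enough, we therefore have for large $N$:

- the $D$-lines have curvature at most $\kappa/3$;
- for every unit $e\in T_xM$, the conditional mean of $\langle e,X\rangle^2$ under $\nu_\infty$, given $x$, is at most $2/3$.

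**Step 2: threads.** Let $\Sigma(y)=\int_{-\infty}^yw$. Let $S$ consist of those $j/N$ for which $\lfloor N\Sigma(j/N)\rfloor>\lfloor N\Sigma((j-1)/N)\rfloor$. It contains all points of $\mathbb Z/N$ in $[-1/2,1/2]$. The function

$$V(y)=N^{-1}\#\{z\in S:z\le y\}-\Sigma(y)$$

satisfies $|V|\le2/N$ and vanishes outside $[-5/2,5/2]$.

The *threads* are the closed curves $\Psi(H\times\{z\})$, for all $m$ sheets and all heights $z\in S$. By (9), each copy of $\Phi_b$ contains all the arcs $\Phi(\Gamma\cap U_b)$.

Apply Lemma 9 with $T=4Bt$ and $W=m\chi_bV$. This is possible for large $A$. The resulting functions $v_b$ satisfy

$$\sum_b\frac1N\sum_{z\in\mathbb Z/N}\int_z^{z+v_b(\theta,z)}h\,dy=m\int Vh\,dy\tag{11}$$

for all $\theta$ and all $h$ as in that lemma. Multiply $v_b$ by a fixed cutoff in $y$, equal to $1$ near an interval containing the $y$-range of $\operatorname{supp}\chi_b$, to obtain $\tilde v_b$ with compact support in $U_b$.

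In the first copy of $\Phi_b$ only, replace the points $\Phi(\theta,z)$, $(\theta,z)\in\Gamma\cap U_b$, by $\Phi(\theta,z+\tilde v_b(\theta,z))$. Each thread changes by $O(1/N)$ in every $C^l$ norm. Its curvature is at most $\kappa/2$.

**Step 3: one curve.** Call two threads adjacent if they share an oriented arc. The resulting graph is connected, for the following reasons.

- Every thread is adjacent to the thread of $\Phi$ at the same height, by Lemma 7(ii).
- If $z\in S$ and $(0,z)\in U_b$, the second copy of $\Phi_b$ connects height $z$ with height $z+y_b\in(-1/2,1/2)$.
- For consecutive heights $z$ and $z+1/N$ in $(-1/2,1/2)$, choose $U_b$ containing $(0,z)$ and $(0,z+1/N)$. The third and second copies connect these heights to the same height $z+y_b+1/N$.

Switching between threads inside common arcs, along a spanning tree, produces one smooth closed curve $\gamma$ that traverses each thread once. At unit speed, its derivatives of each order are bounded uniformly in $N$. It is $C/N$-dense, because it contains all $\Phi(\Gamma\cap U_b)$ and $\rho_\Phi>0$ everywhere.

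Let $\nu$ be arc length on $\gamma$ divided by $c_NN^n$, lifted to the unit tangent bundle. Let $\nabla^\perp f$ be the part of $\nabla f$ normal to the direction. For large $A$ and $f\in\Pi_t^0$ with $\|f\|=1$, we prove later that

$$|\nu(f)|\le CN^{-2}\tag{12}$$

and

$$\begin{gathered}\nu(1)\le2,\qquad\nu(|\nabla^\perp f|)\ge\tfrac14,\qquad\nu(|f|)\le2C_M,\\ \nu\big(f^*+(\nabla f)^*+t^{-1}(\nabla^2f)^*\big)\le C.\end{gathered}\tag{13}$$

In particular, $\gamma$ has length $O(N^{d-1})$.

**Step 4: exactness.** Embed $M$ isometrically in a Euclidean space. Let $P^\perp(s)$ be the orthogonal projection onto the normal space of $\gamma$ in $T_{\gamma(s)}M$, and let $\mathbf k$ be the curvature vector. Fix small constants $\lambda$ and $a$, and put $\tau=a/t^2$. For $\|f\|\le1$ define

$$u=\nabla^\perp f\circ\gamma,\qquad Y_f=\tau P^\perp\Big(\sigma*\frac{u}{\sqrt{|u|^2+\lambda^2}}\Big),\qquad\gamma_f=\exp_\gamma Y_f,$$

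where $\sigma$ is a fixed even smooth probability kernel, rescaled to $[-\lambda/t,\lambda/t]$. Then $|Y_f|\le\tau$ and $|Y_f^{(j)}|\le C\tau(t/\lambda)^j$ for $j=1,2$. The curvature of $\gamma_f$ is at most $\kappa/2+Ca/\lambda^2$. Since $Y_f$ is normal,

$$|\dot\gamma_f|=1-\langle\mathbf k,Y_f\rangle+O(a\tau/\lambda^2).$$

For $\|f\|=1$, Taylor's formula and (13) give

$$\frac1{c_NN^n}\int_{\gamma_f}f\,ds=\nu(f)+\nu\big(\langle Y_f,u-f\mathbf k\rangle\big)+O(a\tau/\lambda^2).$$

We have $\nu(|\sigma*u-u|)\le(\lambda/t)\,\nu(|\dot u|)\le C\lambda$. Moving the convolution onto $u$ therefore yields

$$\nu(\langle Y_f,u\rangle)\ge\tau\big(\tfrac14-2\lambda-C\lambda\big).$$

The term with $\mathbf k$ is at most $2C_M\kappa\tau\le\tau/10$ in absolute value.

Choose first $\lambda$ and then $a$ small. The curvature is then less than $\kappa$, and by (12) the normalized integral is at least $\tau/20-CN^{-2}$. For large $A$ this is positive. Thus

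$$\int_{\gamma_f}f\,ds>0\qquad\text{whenever }\|f\|=1.\tag{14}$$

The curves $\gamma_f$ depend continuously on $f$ in $C^2$. By Whitney's theorem, $M$ is diffeomorphic to a real-analytic submanifold of a Euclidean space. There, convolve all $\gamma_f$ with one narrow Gaussian and project back to $M$. This makes them analytic and preserves continuity, (14) and the strict curvature bound.

Define $\mathcal B(f)\in\Pi_t^0$ by $\int\mathcal B(f)h\,d\mu=\int_{\gamma_f}h\,ds$ for all $h\in\Pi_t^0$. If $\mathcal B$ had no zero on $\{\|f\|\le1\}$, Brouwer's theorem would give a fixed point of $-\mathcal B/\|\mathcal B\|$. This contradicts (14). A zero of $\mathcal B$ gives a $t$-design curve $\hat\gamma$ with the required length, curvature and density.

**Step 5: self-intersections.** A regular closed analytic curve is a multiple of a curve with finitely many self-intersections. Replace $\hat\gamma$ by that curve.

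Let $d\ge3$. The first variation of $\int_{\hat\gamma}h\,ds$ under a normal field $Y$ is $\int\langle Y,\nabla^\perp h-h\mathbf k\rangle\,ds$. The second and third quantities in (13) change by $O(1/t)$ on passing from $\gamma$ to $\gamma_f$. Hence $\nabla^\perp h-h\mathbf k$ does not vanish identically on $\hat\gamma$ for any nonzero $h\in\Pi_t^0$. It follows that finitely many normal fields, all zero near the self-intersections, have first variations spanning the dual of $\Pi_t^0$.

By general position, $\hat\gamma$ can be approximated in $C^\infty$ by embedded curves. The implicit function theorem restores the design equations by a small combination of these fields. A curve that is $C^1$-close to $\hat\gamma$ can have double points only near the old ones, where the correction vanishes. The corrected curve is therefore embedded.

**Proof of (12)** Write $\approx$ for equality up to $O(N^{-2})$. Errors that are $O(t^{-l})$ for every $l$ are of this kind, since $t\ge t_0(A)$. Put $G_\Psi=(f\circ\Psi)|D\Psi|$ and $G=G_\Phi$.

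An undisplaced thread contributes $N^{-1}$ times the mean of $G_\Psi(\cdot,z)$ over $H$ to $c_N\nu(f)$. This mean differs from the mean over $\mathbb T^n$ by Fourier coefficients with $|j|\ge N$. By Lemma 6, with a cutoff in $y$ and Fourier inversion in that variable, their sum is $O(t^{-l})$ for every $l$. The same holds for a displaced thread, by applying the lemma to its sheet composed with the $\theta$-dependent shift in $y$ that displaces it. We may thus average over $\mathbb T^n$ throughout.

Before the displacement, summation by parts gives

$$\frac1N\sum_{z\in S}G_\Psi(\theta,z)=\int G_\Psi\,w\,dy-\int V\,\partial_yG_\Psi\,dy.$$

By (10), the first terms on the right add up to $c_N\int f\,d\mu=0$ after integration in $\theta$. In the second term, $G_\Psi$ can be replaced by $G$. Indeed, $G_\Psi-G$ is supported in $\{|y|<1/2\}$, where $w=1$ and $S$ is the full lattice, so Poisson summation and Lemma 6 apply. The total before the displacement is therefore

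$$\approx-m\iint V\,\partial_yG\,dy\,d\theta.\tag{15}$$

Let $G_1=(f\circ\Phi)\langle D\Phi,\partial_y\Phi\rangle/|D\Phi|$. Expanding the speed of the displaced threads in $D\tilde v_b$ shows that the displacement adds

$$\approx\sum_b\frac1N\sum_z\int\Big[G(\theta,z+\tilde v_b)-G(\theta,z)+G_1(\theta,z+\tilde v_b)\,D\tilde v_b\Big]d\theta.\tag{16}$$

The quadratic remainder is at most $CN^{-2}\int f^*d\mu$, which is $O(N^{-2})$ by (8).

Cut off $G$ and $G_1$ in $y$, outside a neighborhood of all $\overline U_b$. By the decay in Lemma 9, replacing $\tilde v_b$ by $v_b$ costs at most $CN^{-1}t^{-d-2}\|f\|_{C^1}\approx0$. By Lemma 6, we may also replace $G$ and $G_1$, in both (15) and (16), by Schwartz functions of $y$ with spectrum in $[-T,T]$.

Now (11) with $h=\partial_yG(\theta,\cdot)$ shows that the first two terms of (16) cancel (15). The right side of (11) does not depend on $\theta$. Applying $D$ to (11) with $h$ fixed therefore gives

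$$\sum_b\sum_zh(z+v_b)\,Dv_b=0.$$

With $h=G_1(\theta,\cdot)$, the third term of (16) vanishes. This proves (12).

**Proof of (13)** Let $\varphi$ be Lipschitz on the unit tangent bundle. To pass from $\nu$ to $\nu_\infty$, undo the displacement, replace $H$ by $\mathbb T^n$, and replace $N^{-1}\sum_{z\in S}\delta_z$ by $w\,dy$. The first two operations change positions, directions and speeds by $O(1/N)$. The third is controlled by $|V|\le2/N$. Each sheet maps Lebesgue measure to a measure bounded by $C\mu$. For large $A$ we obtain

$$|\nu(\varphi)-\nu_\infty(\varphi)|\le\frac CN\int\big(\varphi^*+(\nabla\varphi)^*\big)\,d\mu.$$

For $\varphi=1$, $|f|$ and $|\nabla^\perp f|$, the right side is at most $C/A$ by (8). Moreover $\nu_\infty(|f|)\le C_M$. The second moment bound of Step 1 and $\sqrt{1-x^2}\ge1-x^2$ give $\nu_\infty(|\nabla^\perp f|)\ge1/3$. This proves the first three inequalities.

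Finally, $\nu$ gives mass at most $Ct^{-d}$ to every ball of radius $1/t$. The last inequality then follows from (8) with radius $2/t$.

**Proof of Lemma 6** Let $u$ be the pullback under $\Psi$ of an $L^2$-normalized eigenfunction with eigenvalue $\lambda\le t^2$. Then $(\mathcal L+\lambda)u=0$, where $\mathcal L$ is the Laplacian of $\Psi^*g$. The dual metric satisfies $|\omega|_*^2\ge|\omega|^2/B^2\ge4\lambda$.

Apply the transpose of $\mathcal L+\lambda$ to $ae^{-i\omega\cdot\xi}/(\lambda-|\omega|_*^2)$. The result is $(a-|\omega|^{-1}a_1)e^{-i\omega\cdot\xi}$, with $a_1$ bounded in $C^\infty$ and supported in $\operatorname{supp}a$. Hence

$$\int a\,u\,e^{-i\omega\cdot\xi}d\xi=|\omega|^{-1}\int a_1u\,e^{-i\omega\cdot\xi}d\xi.$$

Iteration gives decay of any order. By the Weyl and Sobolev estimates, both the number of eigenfunctions in $\Pi_t$ and their suprema grow polynomially in $t$. Summing over the expansion of $f$ proves the first assertion.

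For (8), use a partition of unity and charts. By the first assertion, each localized function $\chi f$ equals $K_t*(\chi f)$ up to $O(t^{-l}\|f\|)$ in $C^2$, where $K_t$ is a fixed Schwartz kernel rescaled to width $1/t$. Put one derivative on $\chi f$ and, for the Hessian, the other on the kernel. The local suprema of $K_t$ and $t^{-1}\nabla K_t$ have bounded integrals. This gives (8).

**Proof of Lemma 7** Let $\mathcal F$ be a connected component of the orthonormal frame bundle, with projection $\pi$ to $M$. For $v\in\mathbb R^d$, let $\Xi_v$ transport a frame for unit time along the geodesic whose initial velocity has coordinates $v$ in that frame. These maps preserve the natural probability measure on $\mathcal F$. Put $\phi_s=\Xi_{se_1}$.

A $\delta$-chain is a sequence with $\operatorname{dist}(\phi_1u_i,u_{i+1})<\delta$. By Poincaré recurrence and connectedness, any two frames are joined by a $\delta$-chain. By compactness, its number of steps can be bounded in terms of $\delta$.

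Following Lax (1971), partition $\mathcal F$ into small cells of equal measure. Hall's marriage theorem gives a permutation that sends each cell to a cell meeting its $\phi_1$-image. Run through each cycle of this permutation the same large number of times, and join the cycles by chains. This yields closed chains $u_1,\dots,u_\ell$ that become equidistributed as $\delta\to0$. Smoothing the jumps gives a closed curve $c:\mathbb R/\ell\mathbb Z\to\mathcal F$. On every $[i-1,i+1]$ it differs from $\phi_{s-i}u_i$ by $o(1)$ in each $C^l$ norm, uniformly in $i$.

Choose an embedding $\iota$ of $\mathbb T^{n-1}\times[-3,3]$ into the unit ball of $\mathbb R^n$ with $\iota(0)=0$. A collar of an embedded torus, or an interval if $n=1$, will do. For small $r>0$ put

$$\Phi(\theta,y)=\pi\,\Xi_{(0,rz)}\,c(\ell\theta_1),\qquad z=\iota(\theta_2,\dots,\theta_n,y).$$

Along a true orbit, the variables $(\ell\theta_1,rz)$ are Fermi coordinates. Thus, for small $r$ and then small $\delta$, $\Phi$ is a sheet of curvature at most $\kappa'/2$.

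For (i), decompose $\rho_\Phi$ by a translation invariant partition of unity subordinate to the intervals $(i-1,i+1)$. Up to $o(1)$, the $i$-th piece is a fixed continuous $C^4$-valued function of $u_i$. By equidistribution and invariance of the measure, $\rho_\Phi/\ell$ converges in $C^4$ to

$$\int\!\!\int_{\pi^{-1}(x)}\sqrt{q\big(X_v(\Xi_v^{-1}u)\big)}\;du\;\iota_*(w\,d\theta_2\cdots d\theta_n\,dy)(dz),\qquad v=(0,rz).$$

Here $X_v(u)=\partial_s(\pi\Xi_v\phi_su)|_{s=0}$, and $du$ is the uniform distribution on the fiber. As $r\to0$, this tends to $3\rho_0$ in $C^4$. This proves (i).

For (ii), choose $u_i$ close to a frame at $\Phi(\xi)$ whose first vector is the line direction there, with the orientation transported from the core of the tube. Put $\xi'=(i/\ell,0,\dots,0)$. Near $\xi'$, within $\{|y|<1/2,\ |\ell\theta_1-i|<1\}$, the sheet parametrizes a ball whose radius depends on $r$ but not on $\delta$. Compose this part with a diffeomorphism supported in the ball and $C^2$-close to the identity. For small $\delta$, this makes position and direction at $\xi'$ agree with those of $\Phi$ at $\xi$, and keeps the curvature below $\kappa'$.

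Use this modified part as a chart with coordinates $\zeta=(s,z)\in\mathbb R\times\mathbb R^n$ centered at $\xi'$. The required germ becomes a map $\Lambda$ with

$$\Lambda(0)=0,\qquad d\Lambda(0)=\begin{pmatrix}a&b'\\0&E\end{pmatrix},\qquad a>0,\quad\det E>0.$$

Take a compactly supported isotopy $h_\sigma$ of $\mathbb R^n$ that fixes $0$, with $h_0=\mathrm{id}$ and $dh_1(0)=E$. Let $\sigma(s)$ be a cutoff equal to $1$ near $0$. The map

$$(s,z)\mapsto\big(s,\ \eta\,h_{\sigma(s)}(z/\eta)\big)$$

changes each $s$-line by $O(\eta)$ in $C^2$. For small $\eta$ the curvature stays below $\kappa'$. Precompose it with a compactly supported reparametrization of the $s$-lines that fixes $0$ and has first row $(a,b')$ in its differential there. This leaves curvatures unchanged. The resulting map $\Lambda_1$ has the same value and differential at $0$ as $\Lambda$.

Finally use a logarithmic cutoff, as in Bär and Hanke (2022). For any $\eta'>0$ there is $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in $\{|\zeta|\le\eta'\}$, with $|\zeta||\nabla\chi|+|\zeta|^2|\nabla^2\chi|\le\eta'$. Put $\Lambda_2=\Lambda_1+\chi(\Lambda-\Lambda_1)$.

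Since $\Lambda-\Lambda_1=O(|\zeta|^2)$, the value and differential of $\Lambda_2$ on $\operatorname{supp}\chi$ are within $O(\eta')$ of those of $\Lambda$ at $0$. Also $\partial_s^2\Lambda_2$ is within $O(\eta')$ of a convex combination of $\partial_s^2\Lambda(0)$ and $\partial_s^2\Lambda_1(0)$. For given position and velocity, curvature is a convex function of the second derivative. For small $\eta'$, $\Lambda_2$ therefore defines the required sheet.

**Proof of Lemma 8** This is an analogue of the volume theorem of Moser (1965). Put $\psi(x)=\exp_x\nabla h(x)$, where $h\in C^{3,1/2}$ has mean zero. The map

$$(\rho,h,c)\mapsto\rho(\cdot,\psi^*g)-c\,|\det d\psi|\in C^{1,1/2}$$

is continuously differentiable near $(\rho_0,0,1)$ and vanishes there. The variation of $\psi^*g$ is $2\nabla^2\dot h$. The derivative in $(h,c)$ is therefore

$$(\dot h,\dot c)\mapsto\big(\tfrac1d-1\big)\Delta\dot h-\dot c.$$

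This is an isomorphism because $d\ge2$ and $M$ is closed and connected. The implicit function theorem gives the solution. The equation is uniformly elliptic near $h=0$, so differentiation and the Schauder estimates give smoothness and the $C^\infty$ bounds.

**Proof of Lemma 9** Multiply $y$, $v$ and $W$ by $T$, and keep their names. The band becomes $[-1,1]$, the lattice becomes $\eta\mathbb Z$ with $\eta=T/N$, and $|\partial_\theta^\alpha W|\le C_\alpha\eta$. Let $K$ be a real even Schwartz function whose Fourier transform is $1$ on the band. Work in the space of $C^1$ functions with finite norm

$$\|v\|_I=\sup_y\,(1+\operatorname{dist}(y,I))^{d+2}\big(|v(y)|+|v'(y)|\big).$$

Define

$$\mathcal R(v)(y)=\eta\sum_{z\in\eta\mathbb Z}\int_z^{z+v(z)}K(y-x)\,dx-(K*v)(y).$$

Then $\mathcal R(0)=0$, and

$$\big(d\mathcal R(v)u\big)(y)=\eta\sum_zu(z)K\big(y-z-v(z)\big)-(K*u)(y).$$

The weights at $y$ and $x$ differ by a factor of at most $(1+|y-x|)^{d+2}$, which is absorbed by $K$. The mean value theorem and the error bound for Riemann sums thus give

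$$\|d\mathcal R(v)\|\le C(\eta+\|v\|_I)$$

on the unit ball. Each higher derivative of $\mathcal R$ is bounded there, uniformly in $I$ and $\eta\le1$.

For small $\eta$, the map $\mathrm{id}+\mathcal R$ therefore has a smooth inverse on a ball of fixed radius. This inverse fixes $0$ and has uniformly bounded derivatives of each order. Since $\|K*\partial_\theta^\alpha W\|_I\le CC_\alpha\eta$, the equation $v+\mathcal R(v)=K*W$ has a solution with $\|\partial_\theta^\alpha v\|_I\le C'_\alpha\eta$.

Integrate this equation against $h$ and use $K*h=h$. The result is $\eta\sum_z\int_z^{z+v(z)}h=\int Wh$. Scaling back proves the lemma and completes the proof of Theorem 4. ∎

**PROOF.** (Corollary 5) Let $\gamma_j$ be the curve of Theorem 4 for $t=2^j$ and curvature $\kappa/2$. It is $C2^{-j}$-dense, so its length satisfies $L_j\asymp2^{j(d-1)}$. Its normalized arc length measure tends weakly to $\mu$, because $\bigcup_t\Pi_t$ is dense in $C(M)$.

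Cut $\gamma_j$ into $m_j=\lceil\sqrt{L_j}\,\rceil$ arcs of equal length, and order them at random. Let $f_1,f_2,\dots$ be dense in the unit ball of $C(M)$. By the inequality of Hoeffding (1963) for sampling without replacement, the integral of $f_l$ over a given number of initial arcs differs from its expectation by more than $L_jm_j^{-1/3}$ with probability at most $2\exp(-m_j^{1/3}/2)$. For large $j$, one ordering therefore avoids such a deviation for all initial segments and all $l\le j$.

Traverse the arcs in these orders, for $j=1,2,\dots$. The chains in the proof of Lemma 7 show that any two unit vectors are joined by a curve of length at most $C(M,\kappa)$ and curvature at most $\kappa/2$. Use such curves between consecutive arcs, and smooth the junctions by arbitrarily small changes that keep the curvature at most $\kappa$.

The connections in stage $j$ have total length $o(L_j)$. At a time $L$ in stage $j$ we have $L\asymp L_j$, so the choice of the orderings gives weak convergence to $\mu$. By that time stage $j-1$ is complete, and the covering radius is $O(2^{-j})=O(L^{-1/(d-1)})$. ∎
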